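# Null Space Networks with Bounded Overshoot: Existence for Convex Polyhedral Apertures and Lower Bounds for Curved Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null space networks are Lipschitz maps that modify a reconstruction without changing its data. Their convergence theory controls the $L^2$ error. We ask whether they can also keep the amplitude bounded, for images on $\mathbb R^d$ with values in $[0,1]$ whose Fourier transform is observed on a symmetric aperture.

For every convex polyhedral aperture we prove the existence of a Lipschitz, data consistent layer that fixes all such images and maps every function having the data of such an image to a uniformly bounded one. The constants depend only on the number of facets, and appending the layer to a null space network retains the known convergence rates.

If the boundary of the aperture contains a non-flat $C^2$ piece, then for large $R$ every null space network produces an amplitude of order at least $\sqrt{\log R}$ on some image supported in a ball of radius $R$. For these apertures we also determine the price of relaxing data consistency. Bounded amplitudes with a relative defect $\varepsilon\le 1/200$ require a Lipschitz constant of at least $1/(200\varepsilon)$, and $1/\varepsilon$ suffices.

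## 1 Introduction

We consider the recovery of a real image $x\in X=L^2(\mathbb R^d)$ from data

$$y^\delta=Ax+e,\qquad \|e\|\le\delta. \tag{1.1}$$

Here $A\colon X\to Y$ is a bounded linear operator into a Hilbert space, and

$$\ker(A)=\{x\in X\mid \hat x=0\text{ a.e. on }\Lambda\}$$

for a measurable set $\Lambda=-\Lambda$, called the *aperture*. Rectangular apertures model Cartesian magnetic resonance imaging, discs model optical deconvolution, and the complement of a double cone models tomography with a missing cone.

The projector $P=A^+A$ is the Fourier multiplier with symbol $1_\Lambda$, and $Q=\mathrm{Id}-P$ projects onto $\ker(A)$. Norms without a subscript are Hilbert space norms, and all Lipschitz constants refer to them.

### 1.1 Regularization by null space networks

Schwab, Antholzer and Haltmeier [1] studied *null space networks* $L=\mathrm{Id}+QN$. As in [1, Section 2] and [2, Definition 2.3], we allow $N\colon X\to X$ to be any Lipschitz map. The network selects the solutions in $\mathcal M=L(\ker(A)^\perp)$. Put

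$$\mathcal M_{\mu,\rho}=\{u\in\mathcal M\mid Pu=(A^*A)^\mu w\text{ for some }\|w\|\le\rho\}. \tag{1.2}$$

Let $B_\alpha$ be a filter based regularization of qualification at least $\mu$ whose filter is $O(1/\alpha)$, and choose $\alpha\asymp(\delta/\rho)^{2/(2\mu+1)}$. Then [1, Theorem 2.8] gives

$$\|L(B_\alpha y^\delta)-u\|\le c\,\mathrm{Lip}(L)\,\delta^{\frac{2\mu}{2\mu+1}}\rho^{\frac1{2\mu+1}} \tag{1.3}$$

for $u\in\mathcal M_{\mu,\rho}$, $\|Au-y^\delta\|\le\delta$ and small $\delta/\rho$.

This estimate says nothing about the gray values of the selected solution. Suppose that the true image lies in

$$\mathcal U=\{x\in X\mid 0\le x\le1\}.$$

The minimal norm solution $Px$ rings near edges, and the ringing of many edges adds up. When $\Lambda$ is a cube, the amplitude reaches the order $(\log R)^d$ on images supported in the ball $B_R$. Clipping restores the range but changes the data. We ask whether the results of [1] can be strengthened to include a bound on the amplitude.

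**Definition 1.1.** A map $F\colon X\to X$ has *bounded overshoot* if $\sup_{x\in\mathcal U}\|F(Px)\|_\infty<\infty$. It is *$\varepsilon$-consistent* if $\|P(F(Px)-x)\|\le\varepsilon\|x\|$ for all $x\in\mathcal U$.

Null space networks are $0$-consistent.

### 1.2 Earlier work

The theory of [1] has been extended to networks depending on $\alpha$ [2] and to networks that may change the data within a tolerance [3]; see also [4]. Lower bounds for the Lipschitz constant appear in [5] and [6, Theorem 4]. They assume that the network accurately recovers two distant images with similar data. Our lower bounds assume no accuracy, so the network may return any bounded solution.

For a single datum, the existence of a solution with simultaneous $L^2$ and $L^\infty$ control is a question of $K$-closedness. For half-lines and orthants it belongs to the interpolation theory of Hardy spaces developed by Jones, Pisier, Bourgain and Xu [7–10]. A null space network requires more, namely that the solution depends on the datum in a Lipschitz way. We are not aware of an earlier result of this kind for polyhedra.

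On the negative side, Fefferman [11] used Kakeya sets to show that the linear projector $P$ for the ball in dimension $d\ge2$ is unbounded on $L^p$ for $p\ne2$. We use his geometric idea, but must also exclude every nonlinear correction in the kernel. A different obstruction for the disc, the failure of Nehari's theorem, is due to Brevig and Perfekt [12].

### 1.3 Main results

- **Convex polyhedra (Theorem 3.4).** Let $\Lambda$ be an intersection of $m$ half-spaces. There is a null space network $\Theta$ that fixes every element of $\mathcal U$ and satisfies $\|\Theta(u)\|_\infty\le C^m$ whenever $Au\in A\mathcal U$. Its Lipschitz constant is at most $C^m$, with $C$ absolute. Hence $\Theta\circ L$ has bounded overshoot and satisfies (1.3), for every null space network $L$.

- **Curved apertures (Theorem 4.5 and Proposition 4.6).** Let $\partial\Lambda$ contain a non-flat $C^2$ piece. Then no null space network has bounded overshoot. For $0<\varepsilon\le1/200$, the best Lipschitz constant of an $\varepsilon$-consistent map with bounded overshoot lies between $1/(200\varepsilon)$ and $1/\varepsilon$.

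- **Arbitrary methods (Theorem 4.7).** Let $\Lambda$ be curved in this sense and let $A$ have closed range. If $\mathcal M$ contains uniformly bounded solutions for all data in $A\mathcal U$, then no reconstruction method satisfies an estimate of the form (1.3) with a constant independent of $\delta$ and $\rho$.

In particular, suppose that $\Lambda$ is a planar convex body bounded by finitely many regular $C^2$ arcs. Then a null space network with bounded overshoot exists if and only if $\Lambda$ is a polygon.

The first result is an existence theorem for a Lipschitz map. It does not provide a finite ReLU architecture, and its amplitude bound is not close to $1$.

### 1.4 Outline

Section 2 develops a criterion for a projector to have a bounded Lipschitz right inverse. Section 3 applies it to polyhedral apertures. Section 4 proves the lower bounds for curved apertures, and Section 5 lists open questions.

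## 2 A theory of bounded Lipschitz right inverses

Throughout this section, $V$ is a closed subspace of a real Hilbert space $H$, and $P_V$ is the orthogonal projector onto $V$.

### 2.1 A selection lemma

We first pass from an error bound to a Lipschitz selection. The proof combines the dualization by weights from Ball's extension theorem [13] with a comparison argument in the style of Brezis and Stampacchia [14].

**Lemma 2.1.** *Let $K\subseteq H$ be closed and convex, let $Z\subseteq V$, and assume $0\in K\cap Z$. Suppose that for all $u\in K$ and $z\in Z$ there is $u'\in K$ with*

$$P_Vu'=z,\qquad \|u'-u\|\le\kappa\|z-P_Vu\|. \tag{2.1}$$

*Then there is a $\kappa$-Lipschitz map $S\colon Z\to K$ with $S(0)=0$ and $P_VS(z)=z$.*

*Proof.* Fix distinct points $z_0=0,z_1,\dots,z_n$ of $Z$ and write $z=(z_1,\dots,z_n)$. Call $u\in K^n$ a *lift* if $P_Vu_i=z_i$ for all $i$, and put $u_0=0$. By (2.1), the closed convex set of lifts is nonempty. We claim that for any positive weights $\omega_{ij}$, $0\le i<j\le n$, some lift satisfies

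$$\sum_{i<j}\omega_{ij}\|u_i-u_j\|^2\le\kappa^2\sum_{i<j}\omega_{ij}\|z_i-z_j\|^2. \tag{2.2}$$

The left side equals $\langle u,Mu\rangle$ for a positive definite $n\times n$ matrix $M$ acting on $H^n$. After scaling the weights, $B=I-M$ has nonnegative entries and row sums less than one. The binomial series gives

$$D:=M^{1/2}=I-\sum_{k\ge1}c_kB^k,\qquad c_k>0,\quad\sum_kc_k=1.$$

Thus $I-D$ has nonnegative entries and row sums at most one. As $K$ is convex and contains $0$, the matrix $I-D$ maps $K^n$ into itself.

Let $u$ minimize $\langle u,Du\rangle$ among all lifts, and put $a=u-Du\in K^n$. Then $P_Va=z-Dz$. Applying (2.1) to each component yields a lift $a'$ with $\|a'-a\|\le\kappa\|Dz\|$. By minimality,

$$0\le\langle Du,a'-u\rangle=\langle Du,a'-a\rangle-\|Du\|^2.$$

Therefore $\|Du\|\le\kappa\|Dz\|$, which is (2.2).

Next consider the set of arrays $(t_{ij})$ such that some lift satisfies $\|u_i-u_j\|^2\le t_{ij}$ for all $i<j$. This set is convex and stable under increasing entries. It is closed by weak compactness, since $u_0=0$. If it did not contain $(\kappa^2\|z_i-z_j\|^2)_{i<j}$, it could be strictly separated from this array by nonnegative weights. A small perturbation would make the weights positive, contradicting (2.2).

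So the required map exists on every finite subset of $Z$. The sets $\{u\in K\mid P_Vu=z,\ \|u\|\le\kappa\|z\|\}$ are weakly compact, and the Lipschitz inequalities are weakly closed conditions. Tychonoff's theorem gives $S$ on all of $Z$. ∎

### 2.2 Admissible subspaces

From now on $H$ is an $L^2$ space of functions on a Euclidean space with values in a separable complex Hilbert space. We write $|v|$ for the pointwise norm and $w\cdot v$ for the real part of the pointwise inner product. Thus $\langle w,v\rangle=\int w\cdot v$.

**Definition 2.2.** Let $\gamma\ge1$. The subspace $V$ is *$\gamma$-admissible* if, for every $v\in V$ and every scalar $\sigma\in L^2$ with $\sigma\ge|v|$, there are $w\in V$ and a scalar function $\beta\ge0$ such that

$$|w|\le\beta|v|,\qquad\|\beta\|\le\gamma\|\sigma\|,\qquad w\cdot v\ge0,\qquad\int\frac{w\cdot v}{\sigma}\ge\|v\|^2.$$

Here $0/0=0$.

**Theorem 2.3.** *Let $V$ be $\gamma$-admissible, let $b>0$, and put*

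$$Z_b=\{z\in V\mid\langle z,w\rangle\le b\|w\|_1\text{ for all }w\in V\cap L^1\}.$$

*There is an $8\gamma$-Lipschitz map $S\colon Z_b\to H$ with $S(0)=0$, $P_VS(z)=z$ and $\|S(z)\|_\infty\le2\gamma b$.*

*Proof.* By scaling we may take $b=1/(2\gamma)$. We verify (2.1) for $K=\{u\in H\mid|u|\le1\}$ and $\kappa=8\gamma$.

Fix $u\in K$, $z\in Z_b$ and $\alpha>0$. Let $u_\alpha$ minimize $\|u'-u\|^2+\alpha^{-1}\|P_Vu'-z\|^2$ over $u'\in K$, and set

$$g=u_\alpha-u,\qquad v=(z-P_Vu_\alpha)/\alpha\in V.$$

The optimality condition reads

$$\langle g-v,u'-u_\alpha\rangle\ge0\qquad\text{for all }u'\in K. \tag{2.3}$$

Taking $u'=u$ gives

$$\|g\|^2\le\langle v,g\rangle=\langle v,z-P_Vu\rangle-\alpha\|v\|^2\le\|v\|\,\|z-P_Vu\|. \tag{2.4}$$

It remains to bound $\|v\|$ by $\|g\|$. By (2.3), $u_\alpha$ is the projection of $u_\alpha+v-g$ onto $K$. This projection acts pointwise, so $v-g=|v-g|\,u_\alpha$. The function $\sigma=|v-g|+|g|$ therefore satisfies

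$$\sigma\ge|v|,\qquad|v-\sigma u_\alpha|\le2|g|,\qquad\|\sigma\|\le\|v\|+2\|g\|.$$

Choose $w$ and $\beta$ as in Definition 2.2. Then $w\cdot v/\sigma\le w\cdot u_\alpha+2\beta|g|$ pointwise. Moreover $w\in V\cap L^1$, and so

$$\langle w,u_\alpha\rangle=\langle w,z\rangle-\alpha\langle w,v\rangle\le\frac{\|w\|_1}{2\gamma}\le\frac{\|\beta\|\,\|v\|}{2\gamma}.$$

Integration yields

$$\|v\|^2\le\big(\|v\|+2\|g\|\big)\big(\tfrac12\|v\|+2\gamma\|g\|\big).$$

If $\|v\|>8\gamma\|g\|$, the right side would be at most $\frac54\cdot\frac34\|v\|^2$, which is impossible. Hence $\|v\|\le8\gamma\|g\|$, and (2.4) gives $\|g\|\le8\gamma\|z-P_Vu\|$.

In particular $v$ stays bounded as $\alpha\to0$, so $P_Vu_\alpha\to z$. Any weak cluster point of $u_\alpha$ satisfies (2.1), and Lemma 2.1 applies. ∎

## 3 Polyhedral apertures

In this section $C$ denotes absolute constants. We first treat an orthant and then realize every polyhedron as a slice of one.

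### 3.1 The orthant

We work with functions of $(t,s)\in\mathbb R^d\times\mathbb R^m$. Let $\Pi_i$ be the projector onto positive frequencies in the variable $s_i$, and put $\Pi=\Pi_1\cdots\Pi_m$. For $j\in\mathbb Z^m$, let $E_j$ average in $s$ over the dyadic boxes with side lengths $2^{-j_1},\dots,2^{-j_m}$. Define

$$V_{\rm dy}=\big\{(v_j)\in L^2(\mathbb R^{d+m};\ell^2(\mathbb Z^m))\;\big|\;E_jv_j=v_j\text{ for all }j\big\}.$$

**Lemma 3.1.**

*(a) The range of $\Pi_i$ is $3$-admissible, for any separable Hilbert space of values.*

*(b) The space $V_{\rm dy}$ is $2^{m+1}$-admissible.*

*Proof.* We may assume $v\ne0$.

(a) Approximate $\sigma$ in $L^2$ by nonnegative functions $\sigma_k\in C_c^\infty$, and put $G=4\Pi_i\sigma_k$. The Fourier transform of $G$ is integrable and supported where the frequency of $s_i$ is nonnegative. Hence $G$ is bounded and $w=Gv$ lies in the range of $\Pi_i$.

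Take $\beta=|G|$. Then $\|\beta\|=2\sqrt2\,\|\sigma_k\|$, and $w\cdot v=2\sigma_k|v|^2\ge0$ because $\operatorname{Re}G=2\sigma_k$. Since $|v|^2/\sigma\in L^2$, we have $\int w\cdot v/\sigma\to2\|v\|^2$. All conditions hold for large $k$.

(b) Put $w_j=2\min\{E_j\sigma,k\}\,v_j$ and $\beta=2\sup_jE_j\sigma$. Then $w\in V_{\rm dy}$, $|w|\le\beta|v|$ and $w\cdot v\ge0$. Doob's inequality in each variable gives $\|\beta\|\le2^{m+1}\|\sigma\|$.

On a box where $v_j\ne0$ we have $\sigma\ge|v_j|>0$, and $E_j\sigma\cdot E_j(1/\sigma)\ge1$ by the Cauchy–Schwarz inequality. Monotone convergence gives

$$\lim_{k\to\infty}\int\frac{w\cdot v}\sigma=2\sum_j\int|v_j|^2\,E_j\sigma\,E_j(1/\sigma)\ge2\|v\|^2.$$

Again it suffices to take $k$ large. ∎

Without the Lipschitz dependence, the conclusion of Theorem 2.3 for $V_{\rm dy}$ is a relative of the equivalence between Carleson and sparse coefficients [15].

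Wavelets connect the two kinds of subspaces. Let $(\psi_I)$ be Meyer's orthonormal wavelet basis of $L^2(\mathbb R)$, indexed by dyadic intervals. Define an isometry $W\colon L^2(\mathbb R)\to L^2(\mathbb R;\ell^2(\mathbb Z))$ by

$$(Wf)_j=\sum_{|I|=2^{-j}}\Big(\int f\,\overline{\psi_I}\Big)|I|^{-1/2}1_I.$$

Write $\Pi_\pm$ for the projectors onto positive and negative frequencies on the line. The wavelet characterization of the Hardy space $H^1$ [16, Chapter 5] states that

$$C^{-1}\|Wf\|_1\le\|\Pi_+f\|_1+\|\Pi_-f\|_1\le C\|Wf\|_1\qquad\text{for }f\in L^2(\mathbb R),$$

where infinite values are allowed. This extends to Hilbert space valued $f=(f_k)$. To see this, apply it to finite sums $\sum\pm f_k$, average over the signs with Khintchine's inequality, and use monotone convergence.

Let $W_i$ denote $W$ acting in the variable $s_i$. By Fubini's theorem,

$$\|\Pi_if\|_1\le C\|W_if\|_1, \tag{3.1}$$

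$$\|W_if\|_1\le C\|f\|_1\quad\text{if }f=\Pi_if. \tag{3.2}$$

Both $W_i$ and $W_i^*$ commute with $\Pi_k$ for $k\ne i$.

**Proposition 3.2.** *On the set of all $z=\Pi x$ with scalar $x\in L^2(\mathbb R^{d+m})$ and $\|x\|_\infty\le1$, there is a $C^m$-Lipschitz map $S_0$ with $S_0(0)=0$, $\Pi S_0(z)=z$ and $\|S_0(z)\|_\infty\le C^m$.*

*Proof.* For $i=m,\dots,0$ we construct uniformly bounded functions $F_i=F_i(z)$ with values in $\ell^2(\mathbb Z^i)$ that are Lipschitz in $z$, vanish for $z=0$, and satisfy

$$\Pi\,W_1^*\cdots W_i^*F_i=z. \tag{3.3}$$

The operator $\mathbf W=W_m\cdots W_1$ is an isometry of the scalar $L^2$ space onto $V_{\rm dy}$, since it maps tensor wavelets to normalized indicators of boxes. For $w=\mathbf Wf\in V_{\rm dy}\cap L^1$, applying (3.1) $m$ times gives

$$\langle\mathbf Wz,w\rangle=\langle x,\Pi f\rangle\le\|\Pi f\|_1\le C^m\|w\|_1.$$

Theorem 2.3 and Lemma 3.1(b) provide $F_m$ with $\mathbf W\mathbf W^*F_m=\mathbf Wz$. Its amplitude and Lipschitz constant are at most $C^m$. We have $\mathbf W^*F_m=z$, so (3.3) holds for $i=m$.

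Suppose that $F_i$ has been constructed, with $\|F_i(z)\|_\infty\le b_i$ for all $z$. For integrable $w$ in the range of $\Pi_i$, estimate (3.2) gives

$$\langle\Pi_iW_i^*F_i,w\rangle=\langle F_i,W_iw\rangle\le Cb_i\|w\|_1.$$

Theorem 2.3 and Lemma 3.1(a) provide $F_{i-1}$ with $\Pi_iF_{i-1}=\Pi_iW_i^*F_i$. The amplitude bound grows by the factor $6C$ and the Lipschitz bound by the factor $24$. Since $\Pi=\Pi\,\Pi_i$ and $\Pi_i$ commutes with $W_1^*,\dots,W_{i-1}^*$, identity (3.3) persists. Finally put $S_0=F_0$. ∎

### 3.2 Construction of the network

Throughout this subsection,

$$\Lambda=\{\xi\in\mathbb R^d\mid n_i\cdot\xi\ge c_i\text{ for }i=1,\dots,m\},\qquad n_i\ne0, \tag{3.4}$$

and $\Lambda=-\Lambda$ as always. The next proof is a nonlinear form of de Leeuw's restriction argument [17].

**Proposition 3.3.** *There is a $C^m$-Lipschitz map $S\colon X\to X$ that commutes with translations, fixes $0$, and satisfies*

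$$PS(Px)=Px,\qquad\|S(Px)\|_\infty\le C^m\qquad\text{whenever }\|x\|_\infty\le1. \tag{3.5}$$

*Proof.* For $T\in\mathbb N$ let $\varphi_T=T^{-m/2}1_{[0,T]^m}$, and define an isometry by

$$(J_Tx)(t,s)=\varphi_T(s)\,e^{-\mathrm i c\cdot s}\,x\Big(t+\sum_is_in_i\Big).$$

It satisfies $\|J_Tx\|_\infty\le T^{-m/2}\|x\|_\infty$ and $\|J_T^*U\|_\infty\le T^{m/2}\|U\|_\infty$.

The Fourier transform of $J_Tx$ at $(\xi,\omega)$ is $\hat x(\xi)\hat\varphi_T(\omega-a(\xi))$, where $a_i(\xi)=n_i\cdot\xi-c_i$. For almost every $\xi$, no component of $a(\xi)$ vanishes. As $|\hat\varphi_T|^2$ concentrates at the origin, dominated convergence gives

$$\|\Pi J_Tx-J_TPx\|\to0\qquad\text{as }T\to\infty. \tag{3.6}$$

For $\|x\|_\infty\le1$ put $U_T(x)=T^{-m/2}S_0(T^{m/2}\Pi J_Tx)$. Then $\|U_T(x)\|\le C^m\|x\|$ and $\Pi(U_T(x)-J_Tx)=0$. Let $u(x)$ be the weak limit of $\operatorname{Re}J_T^*U_T(x)$ along a fixed free ultrafilter. Proposition 3.2 and (3.6) give

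$$\|u(x)\|_\infty\le C^m,\qquad\|u(x)-u(x')\|\le C^m\|P(x-x')\|.$$

For every $f=Pf\in X$ we also have

$$\langle u(x)-x,f\rangle=\lim\,\langle U_T(x)-J_Tx,\;J_TPf-\Pi J_Tf\rangle=0.$$

Thus $Px\mapsto u(x)$ is a well defined Lipschitz map that fixes $0$ and satisfies (3.5). Kirszbraun's theorem extends it to a map $\tilde S\colon X\to X$ with the same Lipschitz constant.

Let $\tau_h$ denote translation by $h$. Define $S(z)$ as the weak average of the bounded function $h\mapsto\tau_{-h}\tilde S(\tau_hz)$ with respect to an invariant mean on $\mathbb R^d$. Then $S$ commutes with translations. The other properties are weakly closed, convex and translation invariant conditions, so they are preserved. ∎

**Theorem 3.4.** *Let the aperture be a convex polyhedron (3.4). There is a null space network $\Theta$, commuting with translations, such that*

*(a) $\mathrm{Lip}(\Theta)\le C^m$;*

*(b) $\Theta(x)=x$ for all $x\in\mathcal U$;*

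*(c) $\|\Theta(u)\|_\infty\le C^m$ for all $u\in X$ with $Au\in A\mathcal U$.*

*The constant $C$ is independent of $d$, $m$ and the shape of $\Lambda$.*

*Proof.* Let $\operatorname{clip}u=\min\{\max\{u,0\},1\}$ and $r(u)=u-\operatorname{clip}u$. Both maps are $1$-Lipschitz. With $S$ from Proposition 3.3, put

$$\Theta(u)=u+Q\big(S(Pr(u))-r(u)\big).$$

This is a null space network that commutes with translations and satisfies (a). Property (b) holds because $r$ vanishes on $\mathcal U$ and $S(0)=0$.

Suppose $Pu=Px$ with $x\in\mathcal U$. Then $Pr(u)=P(x-\operatorname{clip}u)$ and $\|x-\operatorname{clip}u\|_\infty\le1$. By (3.5), $\Theta(u)=\operatorname{clip}u+S(Pr(u))$, and (c) follows. ∎

### 3.3 Convergence rates and the need for nonlinearity

**Corollary 3.5.** *Let $\Lambda$ be as in (3.4), and let $L$ be any null space network. Then $\Theta\circ L$ is a null space network with bounded overshoot. It satisfies (1.3) on its own source sets, with Lipschitz constant at most $C^m\mathrm{Lip}(L)$. Moreover,*

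$$\|\Theta(L(z))-x\|\le C^m\|L(z)-x\|\qquad\text{for all }z\in X,\ x\in\mathcal U.$$

*Proof.* A Lipschitz map $F$ is a null space network exactly when $PF=P$, and this property is stable under composition. Now use Theorem 3.4 and [1, Theorem 2.8]. ∎

Thus every error bound that a trained network achieves on images in $\mathcal U$ survives, up to a constant factor. The following application of Rudin's averaging argument [18] shows that nonlinearity is essential.

**Proposition 3.6.** *If an aperture and its complement both have positive measure, then no affine null space network has bounded overshoot.*

*Proof.* Given such a network $L$, the linear operator $Gx=L(Px)-L(0)$ satisfies $PG=P$, $GP=G$ and $\|Gx\|_\infty\le c\|x\|_\infty$. Averaging as in Proposition 3.3 gives a translation invariant operator $\bar G$ with the same properties. It commutes with $P$, so $\bar G=\bar GP=P\bar G=P$. By duality, $P$ is bounded on $L^1$. Then $1_\Lambda$ agrees almost everywhere with a continuous function, a contradiction. ∎

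## 4 Curved apertures

**Definition 4.1.** An aperture $\Lambda$ is *curved* if there are an open set $O$ and a function $\varrho\in C^2(O)$ with nonvanishing gradient such that

- $\Lambda\cap O=\{\varrho>0\}$ up to a null set;
- $\nabla\varrho/|\nabla\varrho|$ is not constant along some path in $\{\varrho=0\}$.

Balls in dimension $d\ge2$, rectangles with rounded corners, and the complement of a circular double cone in $\mathbb R^3$ are curved.

### 4.1 Test images

We look for a bounded, almost invisible function $f$ and a function $g$ of small $L^1$ norm such that $f+g$ is almost entirely visible. Testing against $f+g$ will show that no bounded function with the data of $f$ can be small. We start in one dimension.

**Lemma 4.2.** *For $0<\eta<1$ there are $a\in(0,1)$, $\phi\in C_c^\infty(a,1)$ and $\psi\in C_c^\infty(-1,0)$ with*

$$\|\phi\|=1,\qquad\|\Pi_+\phi\|<\eta/2,\qquad\|\Pi_-(\phi+\psi)\|<\eta/2,\qquad\|\psi\|<4/\eta.$$

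*Proof.* Choose $\kappa>0$ and $\tau$ with $e^{\kappa\pi^2-\pi\tau}=2\eta/5$ and $e^{\kappa\pi^2+\pi\tau}=10/(3\eta)$. On $\mathbb C\setminus(-\infty,0]$ consider

$$\Phi(\zeta)=\zeta^{-1/2-\mathrm i\tau}\exp(-\kappa\log^2\zeta).$$

This function is $O((1+|\zeta|)^{-1})$, so it belongs to the Hardy spaces $H^2$ of both half-planes. Its boundary values $\Phi_+$ from above and $\Phi_-$ from below therefore satisfy $\Pi_-\Phi_+=\Pi_+\Phi_-=0$. They agree on the positive axis, and

$$|\Phi_\pm(-t)|=e^{\kappa\pi^2\pm\pi\tau}|\Phi(t)|\qquad\text{for }t>0.$$

Put $\phi=\Phi1_{t>0}$ and $\psi=\Phi_+1_{t<0}$. Then $\Pi_-(\phi+\psi)=0$ and $\|\psi\|=\frac{10}{3\eta}\|\phi\|$. Moreover $\Pi_+\phi=-\Pi_+(\Phi_-1_{t<0})$ has norm at most $\frac{2\eta}5\|\phi\|$. It remains to approximate by smooth functions with compact support in the two open half-lines, to dilate, and to normalize. ∎

The geometric ingredient is a standard Kakeya configuration; compare [19]. For $\sigma\in\{0,1\}^n$ put

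$$\ell_\sigma(t)=\sum_{i=1}^n\sigma_i2^{-i}(t-t_i),\qquad t_i=-1+i/n.$$

**Lemma 4.3.**

*(a) If $\sigma\ne\sigma'$ and $t>0$, then $|\ell_\sigma(t)-\ell_{\sigma'}(t)|\ge t\,2^{-n}$.*

*(b) The set of $(t,s)$ with $-1\le t\le0$ and $|s-\ell_\sigma(t)|\le2^{-n-1}$ for some $\sigma$ has area at most $5/n$.*

*Proof.* (a) Let $k$ be the first index at which $\sigma$ and $\sigma'$ differ. The numbers $t-t_i$ are at least $t$ and decrease with $i$. Hence the difference is at least $(t-t_k)(2^{-k}-\sum_{k<i\le n}2^{-i})\ge t\,2^{-n}$.

(b) Let $t\in[t_{k-1},t_k]$. The terms with $i<k$ produce at most $2^{k-1}$ values. The remaining terms sum to at most $\sum_{i\ge k}2^{-i}(i-k+1)/n\le2^{2-k}/n$ in modulus. So the section at $t$ has length at most $4/n+2^{k-n-1}$. Integrating over $t$ gives the claim. ∎

**Proposition 4.4.** *Let $\Lambda$ be curved and $0<\eta<1$. There is $C_\eta$, depending on $\eta$ and $\Lambda$, such that for all sufficiently large $R$ there are real functions $f,g\in C_c^\infty(B_R)$ with disjoint supports, $\|f\|_\infty=1$, and*

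$$\|Pf\|\le\eta\|f\|,\quad\|Q(f+g)\|\le\eta\|f\|,\quad\|g\|\le\frac8\eta\|f\|,\quad\|g\|_1\le\frac{C_\eta\|f\|^2}{\sqrt{\log R}}. \tag{4.1}$$

*Proof.* **Coordinates.** The assertion is invariant under invertible linear changes of variables. After shortening the path in Definition 4.1 and making such a change, we may assume that $\partial_1\varrho>0$ along the path and that $\partial_2\varrho/\partial_1\varrho$ runs from $0$ to $1$.

For every $b\in[0,1]$ there is then a point $\xi_b$ on the path where $\nabla\varrho$ is a positive multiple of $\theta_b=(1,b,\nu_b)$, with $\nu_b\in\mathbb R^{d-2}$ bounded. Taylor's theorem and compactness give a constant $C_0$, independent of $b$, such that

$$1_\Lambda(\xi_b+\zeta)=1_{\{\theta_b\cdot\zeta>0\}}\qquad\text{for a.e. }\zeta\text{ with }|\theta_b\cdot\zeta|>C_0|\zeta|^2. \tag{4.2}$$

**Wave packets.** We first work with the dilated aperture $T\Lambda$ and its projectors $P_T$ and $Q_T$. Take $a,\phi,\psi$ from Lemma 4.2, and put $n=\lfloor\frac14\log_2T\rfloor$ and $w=a2^{-n}$. Fix $\chi\in C_c^\infty((-\frac12,\frac12)^{d-1})$ with $\|\chi\|^2=2/a$.

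Write points as $(t,s,r)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. With $b$ the slope of $\ell_\sigma$, define for $\varphi\in C_c^\infty(\mathbb R)$

$$\mathcal E_\sigma\varphi(t,s,r)=\varphi(t)\,\chi\Big(\frac{s-\ell_\sigma(t)}w,\;r-t\nu_b\Big)\,e^{\mathrm iT\xi_b\cdot(t,s,r)}.$$

Then $\|\mathcal E_\sigma\varphi\|^2=2^{1-n}\|\varphi\|^2$. The Fourier transform of $\mathcal E_\sigma\varphi$ at $T\xi_b+\zeta$ has modulus $w|\hat\varphi(\alpha_1)\hat\chi(\alpha_2,\dots,\alpha_d)|$, where

$$\alpha=(\theta_b\cdot\zeta,\;w\zeta_2,\;\zeta_3,\dots,\zeta_d).$$

By (4.2), the symbol of $P_T$ at this point equals $1_{\{\alpha_1>0\}}$ unless $|\alpha_1|\le C_1|\alpha|^2/(Tw^2)$, with $C_1$ independent of $\sigma$ and $T$. Since $Tw^2\ge a^2\sqrt T$, dominated convergence shows that, uniformly in $\sigma$,

$$2^{n-1}\|P_T\mathcal E_\sigma\varphi\|^2\to\|\Pi_+\varphi\|^2,\qquad2^{n-1}\|Q_T\mathcal E_\sigma\varphi\|^2\to\|\Pi_-\varphi\|^2. \tag{4.3}$$

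**Choice of phases.** Let $\omega_\sigma$ be independent and uniformly distributed on the unit circle, and put

$$f=\operatorname{Re}\sum_\sigma\omega_\sigma\mathcal E_\sigma\phi,\qquad g=\operatorname{Re}\sum_\sigma\omega_\sigma\mathcal E_\sigma\psi.$$

These functions are supported in $\{t>0\}$ and $\{t<0\}$, respectively, within a ball independent of $T$.

For any functions $h_\sigma$ we have $\mathbb E\|\operatorname{Re}\sum\omega_\sigma h_\sigma\|^2=\frac12\sum\|h_\sigma\|^2$. In particular $\mathbb E\|f\|^2=1$. Since $\Lambda=-\Lambda$, the projectors commute with taking real parts. By (4.3) and Lemma 4.2, the quantity

$$1+\frac4{\eta^2}\|P_Tf\|^2+\frac4{\eta^2}\|Q_T(f+g)\|^2+\frac{\eta^2}{16}\|g\|^2$$

has expectation less than $4$ for large $T$. For some choice of phases it is therefore at most $4\|f\|^2$. This gives $\|f\|\ge\frac12$ and the first three inequalities of (4.1), with $P_T$ and $Q_T$ in place of $P$ and $Q$.

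By Lemma 4.3(a), the packets forming $f$ have disjoint supports, so $\|f\|_\infty\le\|\phi\|_\infty\|\chi\|_\infty$. By Lemma 4.3(b), the support of $g$ has measure $O(1/n)$. The Cauchy–Schwarz inequality and $\|f\|\geq\frac12$ now yield

$$\|f\|_\infty\|g\|_1\le C_\eta\,n^{-1/2}\|f\|^2.$$

Finally, replace $f,g$ by $f(\cdot/T),g(\cdot/T)$ and divide both by $\|f\|_\infty$. This turns $T\Lambda$ into $\Lambda$ and preserves the four homogeneous inequalities. Taking $T$ to be a small fixed multiple of $R$ completes the proof. ∎

For these functions and any bounded $h\in X$ we have

$$\|f\|^2=\langle f+g,f\rangle=\langle f,h\rangle+\langle g,h\rangle+\langle f+g,P(f-h)\rangle+\langle Q(f+g),f-h\rangle.$$

Inserting (4.1) gives the inequality behind both lower bounds:

$$1\le\eta+(1+\eta)\frac{\|h\|}{\|f\|}+\frac9\eta\,\frac{\|P(f-h)\|}{\|f\|}+\frac{C_\eta\|h\|_\infty}{\sqrt{\log R}}. \tag{4.4}$$

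### 4.2 The trade-off between stability and consistency

**Theorem 4.5.** *Let $\Lambda$ be curved and $\lambda\ge1$. There are $c,R_0>0$, depending only on $\Lambda$ and $\lambda$, with the following property. If $F\colon X\to X$ is $\lambda$-Lipschitz and $\varepsilon$-consistent with $\lambda\varepsilon\le1/200$, then*

$$\sup\{\|F(Px)\|_\infty\mid x\in\mathcal U,\ \operatorname{supp}x\subseteq B_R\}\ge c\sqrt{\log R}\qquad\text{for }R\ge R_0.$$

*In particular, no null space network has bounded overshoot.*

*Proof.* Apply Proposition 4.4 with $\eta=1/(8\lambda)$. The positive and negative parts $f_\pm$ of $f$ belong to $\mathcal U$. The function $h=F(Pf_+)-F(Pf_-)$ satisfies

$$\|h\|\le\lambda\|Pf\|\le\tfrac18\|f\|,\qquad\|P(f-h)\|\le\varepsilon(\|f_+\|+\|f_-\|)\le\sqrt2\,\varepsilon\|f\|.$$

If $h$ is unbounded, there is nothing to prove. Otherwise (4.4) applies, and its first three terms add up to at most

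$$\frac18+\frac9{64}+\frac{72\sqrt2}{200}<\frac45.$$

Hence $\|h\|_\infty\ge\sqrt{\log R}/(5C_\eta)$. One of the two functions $F(Pf_\pm)$ has at least half this amplitude. ∎

The restriction on $\lambda\varepsilon$ is sharp up to the numerical constant. The matching network is an unrolled version of the classical method of projections onto convex sets [20].

**Proposition 4.6.** *For every aperture and every $0<\varepsilon\le1$ there is an $\varepsilon$-consistent map $F\colon X\to\mathcal U$ with $\mathrm{Lip}(F)\le1/\varepsilon$.*

*Proof.* Define $F_0=0$ and $F_{k+1}(z)=\operatorname{clip}(Pz+QF_k(z))$. By orthogonality, $\mathrm{Lip}(F_{k+1})^2\le1+\mathrm{Lip}(F_k)^2$, so $\mathrm{Lip}(F_k)\le\sqrt k$.

For $x\in\mathcal U$ put $u_k=F_k(Px)$ and $r_k=\|P(u_k-x)\|$. Clipping is the metric projection onto $\mathcal U$, and therefore

$$\|u_{k+1}-x\|^2\le\|Q(u_k-x)\|^2=\|u_k-x\|^2-r_k^2,$$

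$$r_{k+1}\le\|u_{k+1}-(Px+Qu_k)\|\le\|u_k-(Px+Qu_k)\|=r_k.$$

Summation gives $(k+1)r_k^2\le\|x\|^2$. Take $F=F_k$ with $k=\lfloor\varepsilon^{-2}\rfloor$. ∎

For $0<\varepsilon\le1/200$, Theorem 4.5 applies with $\lambda=1/(200\varepsilon)$. On a curved aperture, the best Lipschitz constant of an $\varepsilon$-consistent map with bounded overshoot thus lies in $[1/(200\varepsilon),1/\varepsilon]$. On a convex polyhedron with $m$ facets it is at most $C^m$, even for $\varepsilon=0$.

### 4.3 Convergence rates of arbitrary methods

Abandoning Lipschitz networks, or the two-step structure altogether, does not restore (1.3).

**Theorem 4.7.** *Let $\Lambda$ be curved, let $A$ have closed range, and let $\mu>0$. Suppose that $\mathcal M\subseteq X$ and $G<\infty$ are such that for every $x\in\mathcal U$ some $u\in\mathcal M$ satisfies $Au=Ax$ and $\|u\|_\infty\le G$. Define $\mathcal M_{\mu,\rho}$ by (1.2). Then for every $\tau>0$ there is $\rho>0$ such that every map $\mathbf R\colon Y\to X$ satisfies*

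$$\sup\big\{\|\mathbf R(y)-u\|\;\big|\;u\in\mathcal M_{\mu,\rho},\ \|Au-y\|\le\tau\rho\big\}\ge\frac{\rho}{4\|A^+\|^{2\mu}}.$$

*Proof.* Choose $\eta\le1/8$ with $\eta\|A\|\le\tau\|A^+\|^{2\mu}$. Take $R$ so large that Proposition 4.4 applies and $2GC_\eta/\sqrt{\log R}\le1/8$.

Let $u_\pm\in\mathcal M$ be bounded solutions for the data $Af_\pm$, and put $h=u_+-u_-$. Then $Ph=Pf$ and $\|h\|_\infty\le2G$, so (4.4) gives $\|h\|\ge\|f\|/2$.

Put $\rho=\|A^+\|^{2\mu}\|f\|$. Since $\|Pu_\pm\|\le\|f\|$ and the range is closed, both $u_\pm$ lie in $\mathcal M_{\mu,\rho}$. Furthermore,

$$\|Au_+-Au_-\|\le\|A\|\,\|Pf\|\le\tau\rho.$$

So $y=Au_+$ is a permitted datum for both elements, and $\mathbf R(y)$ has distance at least $\|f\|/4$ from one of them. ∎

For $\delta=\tau\rho$, an estimate of the form (1.3) would bound the same supremum by a constant times $\tau^{2\mu/(2\mu+1)}\rho$. Theorem 4.7 excludes this as $\tau\to0$.

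## 5 Conclusion

Whether the theory of null space networks can include an amplitude bound depends on the shape of the aperture. For convex polyhedra, one additional nonlinear layer bounds the overshoot of any null space network and preserves its data consistency and convergence rates. For curved apertures, bounded overshoot forces the product of the Lipschitz constant and the consistency defect to stay away from zero as the defect tends to zero. Alternating projections attain this limit up to a constant factor.

Several questions remain open. We do not know whether the output can be confined to $[-\varepsilon,1+\varepsilon]$ for every $\varepsilon>0$, even when $\Lambda$ is an interval. We do not claim that the growth $\sqrt{\log R}$ or the constant $C^m$ is optimal. Finally, the double wedge of planar limited angle tomography is neither convex nor curved, so neither theorem covers it.
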